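# A counterexample for the monotone projection algorithm at its entropic endpoint p = 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Sun proved a strong convergence theorem for a monotone projection algorithm and remarked that it applies to $L^p$, $p\ge1$. We investigate the endpoint. On probability densities, their distance function, suitably normalized, tends to relative entropy as $p\downarrow1$. For every bounded sequence of resolvent parameters, we construct a linear program on a compact convex subset of $\ell^1$ for which the entropic algorithm converges in norm to a nonsolution. This is sharp: unbounded parameters give convergence for a single monotone equilibrium problem that has a solution of finite entropy and can be tested on points of finite entropy. For such a problem, parameters bounded away from zero also suffice if the constraint set is left out of the projection step. With this modification, finitely many fixed point constraints can be added under a paramonotonicity condition.

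**MSC:** 47H09; 47J25; 90C33; 94A17

**Keywords:** monotone projection algorithm; equilibrium problem; fixed point; relative entropy; counterexample

## 1 Introduction and preliminaries

Let $E$ be a real Banach space and let $C\subset E$ be nonempty, closed and convex. Throughout, $f:C\times C\to\mathbb R$ is a bifunction such that, for all $x,y,z\in C$,

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

We write $EP(f)=\{z\in C:f(z,y)\ge0,\ \forall y\in C\}$. This covers the generalized mixed equilibrium problem, in which
$$f(x,y)=F(x,y)+\langle Ax,y-x\rangle+\varphi(y)-\varphi(x).$$
Here $F$ satisfies (A1)–(A4), $A:C\to E^*$ is continuous and monotone, and $\varphi:C\to\mathbb R$ is convex and lower semicontinuous.

If $E$ is smooth with duality mapping $J$, put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Wu and Sun [1] used $\phi$ to define a monotone projection algorithm for equilibrium problems and generalized asymptotically quasi-$\phi$-nonexpansive mappings. They obtained strong convergence in uniformly smooth, strictly convex spaces with the Kadec–Klee property, for resolvent parameters with $\inf_n r_n>0$. Their Remark 2.3 lists $L^p$, $p\ge1$, among the admissible spaces.

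Taken literally, the case $p=1$ is degenerate. Let $\mathcal P$ be the set of probability densities on a $\sigma$-finite measure space $\Omega$. If $x,y\in\mathcal P$ are strictly positive, then in $L^1$ we have $Jy=\{1\}$ and $\phi(x,y)=0$. On a set of such densities no cut removes anything, and every point is a projection.

There is nevertheless a natural endpoint. Let $\phi_p$ be the function $\phi$ of $L^p$. For densities with bounded logarithms, expansion in $p-1$ gives
$$\lim_{p\downarrow1}\frac{\phi_p(x,y)}{2(p-1)}=D(x,y):=\int x\log\frac xy .$$
Each step in [1] can be expressed through $\phi$ alone. The averaging step minimizes a weighted sum of functions $\phi(\cdot,w)$, and the resolvent step uses
$$2\langle y-u,Ju-Jx\rangle=\phi(y,x)-\phi(y,u)-\phi(u,x).$$
We therefore replace $\phi$ by the relative entropy $D:\mathcal P\times\mathcal P\to[0,\infty]$.

From now on $\|\cdot\|$ is the $L^1$ norm, and $C\subset K\subset\mathcal P$ are closed and convex. The resolvent $R_rx$ is the point $u\in C$ such that
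$$D(y,u)+D(u,x)\le D(y,x)+rf(u,y),\quad\forall y\in C. \tag{1.1}$$

A mapping $T:K\to K$ with fixed point set $F(T)$ is *closed* if its graph is closed, and *asymptotically regular* if $\sup_{x\in K}\|T^{n+1}x-T^nx\|\to0$. It is *generalized asymptotically quasi-$D$-nonexpansive* if $F(T)\neq\emptyset$ and there are nonnegative null sequences $\{\mu_n\}$, $\{\xi_n\}$ with
$$D(z,T^nx)\le(1+\mu_n)D(z,x)+\xi_n,\quad\forall x\in K,\ z\in F(T),\ n\ge1.$$

Let $T_0$ be the identity. For one equilibrium problem and mappings $T_1,\dots,T_N$, the algorithm is
$$\begin{cases}
x_0\in\mathcal P,\quad C_1=\{v\in K:D(v,x_0)<\infty\},\\
x_n=\Pi_{C_n}x_0,\\
y_n=Z_n^{-1}\prod_{i=0}^N(T_i^nx_n)^{\alpha_{n,i}},\\
u_n=R_{r_n}y_n,\\
C_{n+1}=\{v\in C_n:D(v,u_n)\le D(v,x_n)+\theta_n\}.
\end{cases}\tag{1.2}$$
The weights $\alpha_{n,i}$ are positive with sum $1$, the constant $Z_n$ makes $y_n$ a density, and $\Pi$ is defined in Lemma 1.4. The tolerance is $\theta_n=\mu_nM+\xi_n$, where a constant $M$ takes the place of the quantity $M_n$ in [1]. If $N=0$, then $y_n=x_n$ and we take $\theta_n=0$; this is the case of [1] in which all mappings are the identity. The choice made in [1] is $K=C$.

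**Remark 1.1** Algorithms of this kind descend from the hybrid proximal methods of Solodov and Svaiter [2] and Kamimura and Takahashi [3], and from the shrinking projection method of Takahashi, Takeuchi and Kubota [4]. The closest convergence theorems known to us are the Bregman versions of Bauschke and Combettes [5] and of Reich and Sabach [6]. They work in reflexive spaces and in the interior of the domain of the Bregman function. In an infinite-dimensional $L^1$, the domain of the entropy has no interior.

**Remark 1.2** Norm convergence of entropy projections onto decreasing convex sets is classical; see Csiszár [7] and Borwein and Lewis [8]. The difficulty in (1.2) is to identify the limit. Bregman methods are known to have spurious fixed points on the boundary of the domain; see Chen, Li and So [9]. Our example has a different cause, since its limit is not a fixed point of the resolvent.

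In this paper, we show that (1.2) with $K=C$ and $N=0$ can fail for every bounded sequence $\{r_n\}$, even when $f$ comes from a linear objective. In the example, the iterates of (1.2) are the limits of the $\ell^p$ iterates of [1] as $p\downarrow1$. We then prove a convergence theorem which shows that bounded parameters, infinite dimension and the constraint in the projection step are all needed for such an example. We use the following lemmas. The first collects standard facts.

**Lemma 1.3** *The following hold on $\mathcal P$.*

(a) $\|v-x\|^2\le2D(v,x)$ *and* $\int v|\log(v/x)|\le D(v,x)+\sqrt{2D(v,x)}$.

(b) *$D$ is jointly convex and jointly lower semicontinuous. The sublevel sets of $D(\cdot,x)$ are weakly compact.*

(c) *If $y_t=(1-t)u+ty$ with $0<t<1$, then*
$$(1-t)D(u,x)+tD(y,x)=D(y_t,x)+(1-t)D(u,y_t)+tD(y,y_t),$$
*and the last two terms have sum at most $\log2$.*

**Lemma 1.4** [10, 11] *Let $B\subset\mathcal P$ be convex with $d=\inf_BD(\cdot,x_0)<\infty$. There is a unique $\Pi_Bx_0\in\mathcal P$ such that*
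$$D(v,\Pi_Bx_0)+d\le D(v,x_0),\quad\forall v\in B.$$
*It is the norm limit of every minimizing sequence. If $B$ is closed, it is the unique minimizer of $D(\cdot,x_0)$ on $B$.*

**Lemma 1.5** *Let $r>0$ and $x\in\mathcal P$. If $D(z,x)<\infty$ for some $z\in EP(f)$, then exactly one $u\in C$ satisfies* (1.1).

*Proof* We adapt the usual existence argument for equilibrium problems [12]. On $C'=\{y\in C:D(y,x)<\infty\}$, the bifunction $h(u,y)=rf(u,y)+D(y,x)-D(u,x)$ satisfies (A1)–(A4). For $y\in C'$, the set
$$W(y)=\{u\in C:rf(y,u)+D(u,x)\le D(y,x)\}$$
is closed and convex. Since $f(z,\cdot)\ge0$, the set $W(z)$ is weakly compact.

If $u=\sum\lambda_iy_i$ is a convex combination of points of $C'$, then $\sum_i\lambda_ih(y_i,u)\le\sum_{i,j}\lambda_i\lambda_jh(y_i,y_j)\le0$. Hence $u$ lies in some $W(y_i)$. The KKM lemma gives a point $u\in\bigcap_{y\in C'}W(y)$.

Fix $y\in C'$ and let $y_t=(1-t)u+ty$. Since $h(y_t,u)\le0$, (A1) and (A4) give $h(y_t,y)\ge0$. Thus $h(u,y)\ge0$ by (A3). Applying this with $y_t$ in place of $y$ yields $D(y_t,x)\ge D(u,x)-trf(u,y)$. By Lemma 1.3(c),
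$$D(y,y_t)+D(u,x)\le D(y,x)+rf(u,y).$$
Letting $t\downarrow0$ proves (1.1) on $C'$, and outside $C'$ it is trivial. Any two solutions $u,u'$ of (1.1) lie in $C'$. Adding their inequalities gives $D(u,u')+D(u',u)\le0$. □

## 2 Main results

We allow a deeper cut, governed by a parameter $\gamma$. The value $\gamma=0$ gives (1.2), and $\gamma=1$ gives the type of cut used in [2, 3].

**Theorem 2.1** *Let $\{r_n\}$ be a bounded sequence of positive numbers and let $\gamma\in[0,1]$. There exist a compact convex set $C\subset\ell^1$ of strictly positive probability vectors, a probability vector $x_0$ with $D(\cdot,x_0)$ finite and continuous on $C$, and a finitely supported vector $A$ with the following properties. For $f(x,y)=\langle A,y-x\rangle$, the set $EP(f)$ is a single point $z$. The iteration*
$$\begin{cases}
C_1=C,\quad x_n=\Pi_{C_n}x_0,\quad u_n=R_{r_n}x_n,\\
C_{n+1}=\{v\in C_n:D(v,u_n)+\gamma D(u_n,x_n)\le D(v,x_n)\}
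\end{cases}\tag{2.1}$$
*is well defined, and every $C_n$ is compact, convex and contains $z$. However, $\{x_n\}$ and $\{u_n\}$ converge in norm to a point $\bar x\ne z$ with $D(z,\bar x)<\infty$.*

*Proof* The idea is to give each of $x_n$ and $u_n$ one exponentially small coordinate. These coordinates hardly affect the norm, but they determine the $n$th cut. There are five steps.

Only the products $r_nA$ matter, so we may assume $r_n\le1/12$. Let $c\in(0,1/100)$ be a sufficiently small absolute constant. All constants implied by $O(\cdot)$ in this proof are absolute and independent of $c$.

**Step 1.** Construction of the data.

Put
$$\tau_0=1,\qquad\tau_n=(cr_n)^2\tau_{n-1},\qquad S=\{0,1\}\cup\{\pm\tau_n:n\ge1\}.$$
Then $\sqrt{\tau_n}\le cr_n$ and $\tau_n\le c\tau_{n-1}$. With $t^+=\max\{t,0\}$, define
$$\psi_n(t)=\bigl||t|-\tau_n\bigr|+10(t-\tau_n)^+,\qquad
\chi_n(t)=|t-\tau_n|+6(-\tau_{n+1}-t)^+.$$
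These functions are $11$-Lipschitz and $7$-Lipschitz, respectively, and both are at most $11$ on $S$. The slopes of $\psi_n-\chi_n$ are as follows.

| interval | $t<-\tau_n$ | $(-\tau_n,-\tau_{n+1})$ | $(-\tau_{n+1},0)$ | $(0,\tau_n)$ | $t>\tau_n$ |
|---|---|---|---|---|---|
| slope | $6$ | $8$ | $2$ | $0$ | $10$ |

Index the coordinates of $\ell^1$ by $o,a,b$ and $n^+,n^-$ for $n\ge1$. Let $\beta_n\in[0.9,1.1]$ be parameters, to be chosen in Step 3. For $t\in S$, set
$$v_a(t)=\frac{2+t}{10},\quad v_b(t)=\frac{2+t^+}{10},\quad v_{n^+}(t)=\tau_n\psi_n(t),\quad v_{n^-}(t)=\tau_n\chi_n(t),$$
except that the zero values are replaced by
$$v_{n^+}(-\tau_n)=\tau_n^2e^{-r_n/\tau_n},\quad v_{n^+}(\tau_n)=\tau_n^3,\quad v_{n^-}(\tau_n)=\tau_n^2e^{-\beta_nr_n/\tau_n}. \tag{2.2}$$
Choose $v_o(t)$ so that the coordinates of $v(t)$ have sum $1$. Then $v_o,v_a,v_b\ge1/10$.

Since $e^{-s}\le2/s^2$ for $s>0$, the first and third values in (2.2) are less than $\tau_n^3$. Each of $\pm\tau_n$ has distance at least $\tau_n/2$ from the rest of $S$. Hence the replacements change $v_{n^\pm}/\tau_n$ by $2\tau_n$-Lipschitz functions vanishing at $0$. The Lipschitz constants $\Lambda_i$ of $v_i$ on $S$ therefore satisfy
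$$\Lambda_o,\Lambda_a,\Lambda_b\le1,\qquad\Lambda_{k^\pm}\le12\tau_k.$$

Let $C$ be the closed convex hull of $v(S)$. It is compact and consists of the countable convex combinations of the points $v(t)$. Put
$$\bar x=v(0),\quad z=v(1),\quad x_n=v(-\tau_n),\quad u_n=v(\tau_n)\qquad(n\ge1).$$
Then $x_n,u_n\to\bar x\ne z$, and $\bar x_{k^\pm}=\tau_k^2$.

Let $A$ have the entry $-90$ at $a$ and zeros elsewhere. Since $\langle A,v(t)\rangle=-18-9t$, we have $EP(f)=\{z\}$.

Finally, obtain $x_0$ from $\bar x$ by multiplying the coordinates $a$ and $b$ by $e^{-40}$ and $e^{-80}$, respectively, and normalizing. For $v\in C$ we have $v_{k^\pm}\le11\tau_k$, and $\sum_k\tau_k\log(11/\tau_k)<\infty$. By dominated convergence, $D(\cdot,\bar x)$ and $D(\cdot,x_0)$ are finite and continuous on $C$. Moreover,
$$D(v(t),x_0)-D(v(t),\bar x)=4t+8t^++\text{const}. \tag{2.3}$$
It remains to choose the $\beta_n$ so that these points $x_n,u_n$ obey (2.1).

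**Step 2.** The effect of the small coordinates.

Fix $s=\pm\tau_n$ and put $\rho_i=\log(v_i(s)/\bar x_i)$. Let $j=n^+$ if $s=-\tau_n$, and $j=n^-$ if $s=\tau_n$. Then $\rho_j$ equals $-r_n/\tau_n$ or $-\beta_nr_n/\tau_n$, respectively. For $i\ne j$ we have the following bounds.

- If $i\in\{o,a,b\}$, then $\rho_i=O(\tau_n)$.
- If $i=k^\pm$ with $k<n$, then $\psi_k(s)=\tau_k-\tau_n$ and $\chi_k(s)=\tau_k-s$. Hence $|\rho_i|\le2\tau_n/\tau_k$.
- If $i=k^\pm$ with $k\ge n$, then $\tau_k^3\le v_i(s)\le11\tau_k$. Hence $|\rho_i|\le\log(11/\tau_k)$.

Consequently,
$$\sum_{i\ne j}\Lambda_i|\rho_i|=O\Bigl(n\tau_n+\sum_{k\ge n}\tau_k\log\frac{11}{\tau_k}\Bigr)=O(\sqrt{\tau_n})=O(cr_n). \tag{2.4}$$

The same bounds show that
$$E_s(v):=D(v,\bar x)-D(v,v(s))=\sum_iv_i\rho_i$$
converges uniformly on $C$. Thus $E_s$ is continuous and affine. For such functions we abbreviate $E_s(v(t))$ to $E_s(t)$. An inequality between continuous affine functions holds on $C$ as soon as it holds for all $t\in S$.

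Since $0\le e^\rho-1-\rho\le\rho(e^\rho-1)$, we have
$$|\bar x_i\rho_i-(v_i(s)-\bar x_i)|\le|v_i(s)-\bar x_i|\,|\rho_i|\le\tau_n\Lambda_i|\rho_i|.$$
Also, $\bigl|\sum_{i\ne j}(v_i(s)-\bar x_i)\bigr|=|v_j(s)-\bar x_j|\le\tau_n^2$. Therefore $\sum_{i\ne j}\bar x_i\rho_i=O(cr_n\tau_n)$. Separating the term $i=j$ and using (2.4), we obtain on $S$
$$E_{-\tau_n}=-r_n(\psi_n+e_n),\qquad E_{\tau_n}=-r_n(\beta_n\chi_n+e_n'). \tag{2.5}$$
Here $e_n$ and $e_n'$ are $O(c)$-Lipschitz, and their values at $0$ are $O(c\tau_n)$. These estimates are uniform in all the parameters $\beta_k$.

**Step 3.** The choice of $\beta_n$.

Put
$$G_n(v)=D(v,x_n)-D(v,u_n)=E_{\tau_n}(v)-E_{-\tau_n}(v).$$
Note that $G_n(\tau_n)=D(u_n,x_n)$. By (2.5),
$$G_n(-\tau_{n+1})-\gamma G_n(\tau_n)=r_n\tau_n\bigl(1-\beta_n+O(c)\bigr).$$
The left side involves only $x_n$, $u_n$ and $x_{n+1}$. It is thus a continuous function of $\beta_n$ and does not depend on any other $\beta_k$. For small $c$, it changes sign on $[0.9,1.1]$. Choose $\beta_n$ to make it zero. The $n$th cut in (2.1) is then
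$$H_n=\{v\in C:G_n(v)\ge G_n(x_{n+1})\}.$$
Since $7|1-\beta_n|\le0.7$, formula (2.5) also shows, for small $c$, that
$$G_n/r_n-(\psi_n-\chi_n)\ \text{ is $1$-Lipschitz on }S. \tag{2.6}$$
By (2.6) and the table of slopes, $H_n$ contains $z$ and every $x_m$ with $m>n$.

**Step 4.** The identity $u_n=R_{r_n}x_n$.

The slopes of $\psi_n-\chi_n$ are at most $8$ to the left of $\tau_n$ and equal $10$ to the right. By (2.6),
$$G_n(t)-G_n(\tau_n)\ge9r_n(t-\tau_n),\quad\forall t\in S.$$
Hence $G_n(u_n)\le G_n(y)+r_n\langle A,y-u_n\rangle$ for all $y\in C$. This is (1.1).

**Step 5.** The identity $x_n=\Pi_{C_n}x_0$.

Put $L_n(v)=D(v,x_0)-D(v,x_n)$. By (2.3),
$$L_n(t)=4t+8t^++E_{-\tau_n}(t)+\text{const}.$$
The function $E_{-\tau_n}$ is $1$-Lipschitz on $S$, because $(11+O(c))r_n\le1$. In particular, $L_1$ is increasing on $S$, so its minimum on $C$ is attained at $x_1$. This means that $D(v,x_0)\ge D(v,x_1)+D(x_1,x_0)$ on $C$. Thus $x_1=\Pi_Cx_0$.

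Now let $t'=-\tau_{n+1}$. The table and (2.6) give
$$\frac{G_n(t)-G_n(t')}{r_n}\le\begin{cases}5(t-t'),&t\le t',\\3(t-t')+8t^+,&t\ge t'.\end{cases}$$
In both cases the right side equals $4(t-t')-|t-t'|+8t^+$, which is at most $L_{n+1}(t)-L_{n+1}(t')$. It follows that $L_{n+1}(v)\ge L_{n+1}(x_{n+1})$ for $v\in H_n$, that is,
$$D(v,x_0)\ge D(v,x_{n+1})+D(x_{n+1},x_0),\quad\forall v\in H_n.$$
By Step 3, $x_{n+1}\in H_1\cap\dots\cap H_n=C_{n+1}$. Therefore $x_{n+1}=\Pi_{C_{n+1}}x_0$. □

The next result connects the example with the original algorithm in $\ell^p$.

**Corollary 2.2** *Let $0<\inf r_n\le\sup r_n<\infty$, and take the data constructed above with $\gamma=0$. For $p>1$, let $x_n^{(p)}$ be the iterates of* [1, Theorem 2.1] *in $\ell^p$, with identity mappings, zero tolerances and parameters $(p-1)r_n$. Then $x_n^{(p)}\to x_n$ as $p\downarrow1$, for every $n$. Consequently, in $\ell^1$,*
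$$\lim_{p\downarrow1}\lim_{n\to\infty}x_n^{(p)}=z\ne\bar x=\lim_{n\to\infty}\lim_{p\downarrow1}x_n^{(p)}.$$

*Proof* Put $\varepsilon=p-1$, $\Phi_p=\phi_p/(2\varepsilon)$ and $h_p(v,w)=\sum_iv_i(w_i^\varepsilon-1)/\varepsilon$. For probability vectors,
$$\phi_p(v,w)=(1+\varepsilon h_p(v,v))^{2/p}+(1+\varepsilon h_p(w,w))^{2/p}-2(1+\varepsilon h_p(w,w))^{(2-p)/p}(1+\varepsilon h_p(v,w)).$$
Hence $\Phi_p(v,w)=h_p(v,v)-h_p(v,w)+O(\varepsilon)$ as long as the three values of $h_p$ stay bounded.

Let $w$ be one of $x_0,x_n,u_n$. If $w=x_0$, put $w_p=x_0$. Otherwise let $w_p\in C$ tend to $w$ as $p\downarrow1$. We claim that
$$\Phi_p(\cdot,w_p)\to D(\cdot,w)\quad\text{uniformly on }C. \tag{2.7}$$
If $w=v(s)$, the coordinate $v_j$ of Step 2 attains its minimum on $S$ only at $s$, with a positive gap to all its other values. So the weight of $v(s)$ in any representation of $w_p$ tends to $1$. In all cases, then, $w_p\ge w/2$ for $p$ near $1$. Now $|(\lambda^\varepsilon-1)/\varepsilon|\le|\log\lambda|$ for $0<\lambda\le1$. The bounds of Steps 1 and 2 give summable majorants independent of $v\in C$, and (2.7) follows.

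The point $x_n^{(p)}$ minimizes $\Phi_p(\cdot,x_0)$ on $C$ subject to the first $n-1$ cuts. The corresponding resolvent $u_n^{(p)}$ minimizes $r_n\langle A,\cdot\rangle+\Phi_p(\cdot,x_n^{(p)})$ on $C$. By (2.7), compactness and uniqueness of the limiting minimizers, $x_1^{(p)}\to x_1$. For the same reasons, $x_n^{(p)}\to x_n$ implies $u_n^{(p)}\to u_n$.

Suppose these limits hold up to $n$. Then the functions defining the first $n$ cuts converge uniformly to $G_1,\dots,G_n$. Since $G_k(z)>0$, for each fixed $\delta\in(0,1)$ the point $(1-\delta)x_{n+1}+\delta z$ satisfies these cuts when $p$ is near $1$. Every cluster point of $x_{n+1}^{(p)}$ therefore minimizes $D(\cdot,x_0)$ on $C_{n+1}$, and so equals $x_{n+1}$.

Finally, $x_n^{(p)}\to z$ in $\ell^p$ for fixed $p>1$, by [1]. The $\ell^p$ and $\ell^1$ topologies agree on the compact set $C$. □

**Remark 2.3** The step of [1] that breaks down is its relation (2.4): here $D(z,x_n)-D(z,u_n)\ge9r_n(1-\tau_n)$, although $\|x_n-u_n\|\to0$. Since $D(z,\bar x)<\infty$, (1.1) shows that $R_r\bar x\ne\bar x$. Thus, for constant $r_n=r$, the resolvent is not closed.

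The plain proximal iteration $w_1=x_0$, $w_{n+1}=R_{r_n}w_n$ does converge to $z$ in this example when $\inf r_n>0$. Indeed, summing (1.1) gives $\sum r_n\langle A,w_{n+1}-z\rangle\le D(z,x_0)$. The projection step, which is meant to enforce strong convergence, is what causes the failure.

Theorem 2.1 transfers to every infinite-dimensional $L^1(\Omega)$, by using densities that are constant on the cells of a countable partition.

We now turn to convergence. We use two conditions.

- **(H)** If $x\in C$ and $f(x,y)\ge0$ for all $y\in C$ with $D(y,x_0)<\infty$, then $x\in EP(f)$.
- **(P)** If $z\in EP(f)$, $w_k\to w$ in $C$ and $f(w_k,z)\to0$, then $w\in EP(f)$.

Condition (H) holds if $D(\cdot,x_0)$ is finite on $C$. It also holds if $D(\cdot,x_0)$ is finite on a dense subset of $C$ and $f$ is continuous in its second variable. Condition (P) is a form of paramonotonicity. It holds for convex minimization, $f(x,y)=\varphi(y)-\varphi(x)$. The example in Theorem 2.1 satisfies both.

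**Theorem 2.4** *Let $T_1,\dots,T_N:K\to K$ be closed, asymptotically regular and generalized asymptotically quasi-$D$-nonexpansive, with common sequences $\{\mu_n\}$, $\{\xi_n\}$. Let $r_n>0$ and $\liminf_n\alpha_{n,0}\alpha_{n,i}>0$ for $1\le i\le N$. Suppose that $\Psi=EP(f)\cap\bigcap_{i=1}^NF(T_i)$ contains a point $z$ with $D(z,x_0)\le M<\infty$. Then* (1.2) *is well defined. It converges in norm to the unique minimizer of $D(\cdot,x_0)$ on $\Psi$ in each of the following cases:*

1. *$N=0$,* (H) *holds, and $\sup r_n=\infty$;*
2. *$N=0$,* (H) *holds, $\inf r_n>0$, and either $K=\mathcal P$ or $\Omega$ is finite;*
3. *$N$ is arbitrary,* (P) *holds, $\inf r_n>0$, and either $K=\mathcal P$ or $\Omega$ is finite.*

*Proof* Throughout, $z$ is any point of $\Psi$ with $D(z,x_0)\le M$.

**Step 1.** The iteration is well defined and $z\in C_n$.

Let $\mathcal D_n$ be the convex set of $v\in\mathcal P$ for which $D(v,x_0)$, $D(v,x_k)$ and $D(v,u_k)$ are finite for $1\le k\le n$. Its elements vanish outside the set $\Omega_n$ on which all these densities are positive. For $k\le n$, define on $\mathcal D_n$ the affine function
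$$\sigma_k(v)=D(v,x_k)-D(v,u_k)+\theta_k=\int vg_k,\qquad g_k=\log\frac{u_k}{x_k}+\theta_k.$$
By Lemma 1.4, $D(v,x_n)\le D(v,x_0)$ on $C_n$. So, as far as the iteration is defined,
$$C_{n+1}=\{v\in K\cap\mathcal D_n:\sigma_k(v)\ge0,\ k\le n\},$$
and this set is convex.

Suppose $z\in C_n$. Then $x_n\in K$ exists and $D(z,x_n)\le M$. Each $T_i^nx_n$ is positive almost everywhere on $\{z>0\}$, so $0<Z_n\le1$. Moreover,
$$D(z,y_n)=\sum_i\alpha_{n,i}D(z,T_i^nx_n)+\log Z_n\le D(z,x_n)+\theta_n+\log Z_n.$$
Lemma 1.5 provides $u_n$, and (1.1) gives $D(z,u_n)<\infty$ and
$$\sigma_n(z)\ge D(u_n,y_n)+(-\log Z_n)+\bigl(-r_nf(u_n,z)\bigr). \tag{2.8}$$
All three terms are nonnegative, so $z\in C_{n+1}$.

Call $n$ *idle* if $u_n=x_n$ and $\theta_n=0$; then $\sigma_n\equiv0$. If $\sigma_n(z)=0$, then $u_n=y_n$ and $Z_n=1$. Equality in the arithmetic–geometric mean inequality gives $y_n=x_n$, and so $\theta_n=\sigma_n(z)=0$. Thus $\sigma_n(z)>0$ unless $n$ is idle.

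**Step 2.** The sequences $\{x_n\}$ and $\{u_n\}$ have a common limit.

The numbers $d_n=\inf_{C_n}D(\cdot,x_0)$ increase to some $d\le D(z,x_0)$. Choose $v_m\in C_m$ with $D(v_m,x_0)\le d+1/m$. For $m>n$,
$$D(v_m,x_n)\le d-d_n+1/m,\qquad D(v_m,u_n)\le D(v_m,x_n)+\theta_n.$$
By Lemma 1.3, $\{v_m\}$ is a Cauchy sequence, and its limit $\bar x$ satisfies
$$D(\bar x,x_0)\le d,\quad D(\bar x,x_n)\le d-d_n,\quad D(\bar x,u_n)\le d-d_n+\theta_n. \tag{2.9}$$
Hence $x_n,u_n\to\bar x\in C$.

**Step 3.** A substitute for continuity of the duality mapping.

Let $K=\mathcal P$ or let $\Omega$ be finite. Suppose that $w\in\bigcap_nC_n$ and that $\sigma_k(w)>0$ for every non-idle $k$. We claim that
$$\liminf_{n\to\infty}\sigma_n(w)=0. \tag{2.10}$$

We have $D(w,\bar x)\le\liminf_nD(w,x_n)\le D(w,x_0)<\infty$. So $\bar x>0$ almost everywhere on $\{w>0\}$. If $\Omega$ is finite, then $g_n\to0$ on this set, and (2.10) follows.

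Now let $K=\mathcal P$, and suppose that (2.10) fails. Then there is $\delta>0$ with $\sigma_k(w)\ge\delta$ for all non-idle $k$. In particular, Slater's condition holds for these constraints. The Lagrange multiplier theorem gives $\lambda_1^n,\dots,\lambda_n^n\ge0$, vanishing at idle indices, such that
$$D(v,x_0)-\sum_{k\le n}\lambda_k^n\sigma_k(v)\ge d_{n+1},\quad\forall v\in\mathcal D_n.$$

We first derive the familiar exponential form of the projection (compare [11]). Let $q=x_0\exp(d_{n+1}+\sum_k\lambda_k^ng_k)$ on $\Omega_n$, and $q=0$ elsewhere. The last inequality says that $\int v\log(v/q)\ge0$ on $\mathcal D_n$. Let $B_R\subset\Omega_n$ be the set on which all ratios $x_k/x_0$ and $u_k/x_0$, $k\le n$, lie in $[1/R,R]$. For large $R$, the normalized restriction of $q$ to $B_R$ belongs to $\mathcal D_n$. Testing with it gives $\int_{B_R}q\le1$, so $\kappa:=\int q\in(0,1]$. Along a minimizing sequence $v$ in $C_{n+1}$,
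$$D(v,q/\kappa)-\log\kappa\le D(v,x_0)-d_{n+1}\to0.$$
Hence $\kappa=1$ and $q=x_{n+1}$. That is,
$$\log\frac{x_{n+1}}{x_0}=d_{n+1}+\sum_{k\le n}\lambda_k^ng_k\quad\text{on }\Omega_n. \tag{2.11}$$
Integration against $w$ yields
$$D(w,x_0)-D(w,x_{n+1})=d_{n+1}+\sum_{k\le n}\lambda_k^n\sigma_k(w). \tag{2.12}$$
Thus $\sum_k\lambda_k^n\le D(w,x_0)/\delta$. Pass to a subsequence of $n$ along which $\lambda_k^n\to\lambda_k$ for every $k$. Then $\sum_k\lambda_k<\infty$.

Write $L^1(v)$ for the $L^1$ space of the measure with density $v$. By (2.9) and Lemma 1.3(a), $g_k\to0$ and $\log(x_n/\bar x)\to0$ in $L^1(\bar x)$. We may therefore pass to the limit in (2.11):
$$\log\frac{\bar x}{x_0}=d+\sum_k\lambda_kg_k\quad\text{a.e. on }\{\bar x>0\},$$
where the series converges absolutely almost everywhere.

The numbers $D(w,x_k)$ and $D(w,u_k)$ are bounded, so $\{g_k\}$ is bounded in $L^1(w)$. Termwise integration gives
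$$D(w,x_0)-D(w,\bar x)=d+\sum_k\lambda_k\sigma_k(w).$$
Compare this with (2.12). Since $\sigma_k(w)\ge0$, Fatou's lemma gives $\limsup D(w,x_{n+1})\le D(w,\bar x)$ along the subsequence. Lower semicontinuity gives $\liminf D(w,u_{n+1})\ge D(w,\bar x)$. Hence $\sigma_{n+1}(w)\to0$ along the subsequence. This contradiction proves (2.10).

**Step 4.** The limit belongs to $\Psi$.

*Cases 1 and 2.* Let $y\in C$ with $D(y,x_0)<\infty$, and put $z_\varepsilon=(1-\varepsilon)z+\varepsilon y$. We show by induction that $y\in\mathcal D_n$ for all $n$. If $y\in\mathcal D_{n-1}$, then $z_\varepsilon\in C_n$ for small $\varepsilon>0$, by the last assertion of Step 1. So $D(z_\varepsilon,x_n)<\infty$. Lemma 1.3(c) gives $D(y,x_n)<\infty$, and (1.1) gives $D(y,u_n)<\infty$.

Suppose that $f(y,\bar x)>0$. By (A4), there are $\eta>0$ and $n_0$ such that $f(y,u_n)\ge\eta$ for $n\ge n_0$. By (1.1) and (A2), $\sigma_n(y)\ge\eta r_n$ for these $n$. Fix $\varepsilon\in(0,1)$ so that $\sigma_k(z_\varepsilon)>0$ for all non-idle $k<n_0$. Then $z_\varepsilon\in\bigcap_nC_n$, and
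$$\varepsilon\eta r_n\le\sigma_n(z_\varepsilon)\le D(z_\varepsilon,x_0),\quad\forall n\ge n_0.$$
In case 1 this contradicts $\sup r_n=\infty$. In case 2 it contradicts (2.10).

Thus $f(y,\bar x)\le0$ for every such $y$. This applies to $y_t=(1-t)\bar x+ty$, so $f(y_t,y)\ge0$ by (A1) and (A4). Now (A3) gives $f(\bar x,y)\ge0$, and (H) gives $\bar x\in EP(f)=\Psi$.

*Case 3.* Apply (2.10) with $w=z$. By (2.8), $Z_n\to1$ and $f(u_n,z)\to0$ along a subsequence. Condition (P) gives $\bar x\in EP(f)$.

Fix $i\ge1$ and put $a_n=\min\{\alpha_{n,0},\alpha_{n,i}\}$. In the weighted arithmetic mean of $T_0^nx_n,\dots,T_N^nx_n$, replace $a_nx_n+a_nT_i^nx_n$ by $2a_n\sqrt{x_nT_i^nx_n}$. The result still dominates the geometric mean, so
$$1-Z_n\ge a_n\int\bigl(\sqrt{x_n}-\sqrt{T_i^nx_n}\bigr)^2\ge\frac{a_n}4\|x_n-T_i^nx_n\|^2.$$
Hence $T_i^nx_n\to\bar x$ along the subsequence. Asymptotic regularity gives $T_i^{n+1}x_n\to\bar x$ along it as well, and closedness gives $T_i\bar x=\bar x$.

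**Step 5.** The limit is the nearest solution.

By (2.9), $D(\bar x,x_0)\le d\le D(z,x_0)$ for every admissible $z$. So $\bar x$ minimizes $D(\cdot,x_0)$ on $\Psi$, and the minimum is $d$. Any minimizer $z$ satisfies $D(z,x_n)\le d-d_n\to0$, and therefore equals $\bar x$. □

**Corollary 2.5** *Let $L^1(\Omega)$ be infinite-dimensional and let $\{r_n\}$ be a positive sequence. Consider* (1.2) *with $K=C$ and $N=0$. It converges to a solution for all data $C,f,x_0$ that satisfy* (H) *and admit a solution $z$ with $D(z,x_0)<\infty$ if and only if $\sup_nr_n=\infty$.*

*Proof* Combine Theorem 2.1, the last paragraph of Remark 2.3 and case 1 of Theorem 2.4. □

**Remark 2.6** At the entropic endpoint, the condition $\inf r_n>0$ of [1] is thus neither sufficient nor necessary. By case 2, the example of Theorem 2.1 with $\gamma=0$ and $\inf r_n>0$ is solved as soon as one projects onto the cuts alone, ignoring the valid constraint $v\in C$.

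**Remark 2.7** Condition (P) cannot be dropped from case 3. Let $C=K$ be the probability simplex in $\mathbb R^3$, let $x_0=(\frac12,\frac14,\frac14)$, and put
$$T_1v=(v_1+\tfrac23v_3,\ v_2+\tfrac13v_3,\ 0),\qquad Av=(v_3,\,-v_3,\,v_2-v_1).$$
The mapping $T_1$ is an idempotent Markov operator, so it satisfies the hypotheses with $\mu_n=\xi_n=0$. The operator $A$ is skew, and $(\frac12,\frac12,0)\in\Psi$ for $f(x,y)=\langle Ax,y-x\rangle$. With $\bar x=(\frac23,\frac13,0)$, one finds $y_1=u_1=\bar x$, $C_2=\{v:v_3=0\}$ and $x_n=\bar x$ for $n\ge2$. But $f(\bar x,(0,0,1))=-\frac13$.

Theorem 2.4 concerns one equilibrium problem. We make no convergence claim for the arbitrary families allowed in [1].
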